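# Control Variates for Stochastic Gradient MCMC in Non-identifiable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates allow stochastic gradient Langevin dynamics to sample a strongly log-concave posterior at a cost that does not grow with the dataset size. The resulting algorithm, SGLD-CV, is centred at one estimate of the mode. Yet it is also applied to models such as matrix factorization, whose likelihood is maximised along a whole ridge. We determine what it samples in this case. Short runs give the correct distribution for the identifiable parameters. Long runs do not, and the error cannot be removed by any small stepsize and minibatch size with sublinear cost. The sign of a Lyapunov exponent decides between two outcomes. Either the gradient noise holds the chain near the centering value and the output follows a Gaussian mixture with infinite mean, or the output becomes singular with respect to the posterior. For matrix factorization of rank one, the variance of the singular vectors is multiplied by $1+\mathcal C^2/2$, where $\mathcal C$ is standard Cauchy. For every rank of four or more, the total variation error tends to one. We give two ways to recover a cost that is independent of the dataset size.

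**Keywords:** Stochastic gradient MCMC; control variates; identifiability; matrix factorization; Lyapunov exponent; computational cost

## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) makes each iteration of Markov chain Monte Carlo cheap by estimating the log posterior gradient from a minibatch. The noise in this estimate is large enough that accurate sampling still has a cost of order $N$, the dataset size (Nagapetyan et al., 2017). Baker et al. (2019) reduce the noise by subtracting the minibatch gradient at a fixed centering value $\hat\theta$ near the mode. They prove that, after setup, this algorithm, SGLD-CV, has a cost independent of $N$.

Their proof assumes a strongly log-concave posterior, as do the refinements of Brosse et al. (2018), Chatterji et al. (2018) and Dalalyan and Karagulyan (2026). Negrea et al. (2022) drop convexity and show that the minibatch noise of SGLD-CV vanishes as $N\to\infty$. That limit covers a bounded number of relaxation times, and its extension to stationary distributions requires a nonsingular information matrix. Guarantees under a log-Sobolev inequality (Kinoshita and Suzuki, 2022) concern algorithms that keep recomputing the full gradient.

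One of the main applications of SGLD-CV lies outside all of these results. In matrix factorization (Baker et al., 2019; Nemeth and Fearnhead, 2021) the likelihood depends on the factors $U,V$ only through $UV^\top$. The centering value is then one point on a ridge of equally good fits. This paper asks what the algorithm samples in such a model. A user only needs the identifiable parameters, such as $UV^\top$, to be sampled correctly, so we judge the algorithm on these.

We find that a centering value has a finite lifetime. Over that lifetime, the position of the chain along the ridge converges to a linear diffusion, and this position sets the variance of the identifiable parameters. The limit contains neither the stepsize nor the minibatch size. We then describe all longer runs, including stationary ones, and show that accuracy requires a cost of at least order $N$, as it does without control variates. A control variate is well known to lose its effect far from its centre. The failure here already occurs while $\|\theta-\hat\theta\|\to0$. We work out the limits for matrix factorization, and show that restarting the chain, or centering a different quantity, avoids the problem.

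Several of the mechanisms we use are known from other settings. Reduction to a diffusion along a manifold of minima is due to Katzenberger (1991), and was applied to stochastic gradient descent (SGD) by Li et al. (2022). Moitra and Risteski (2020) study exact Langevin dynamics near such manifolds. Multiplicative noise produces heavy tails (Kesten, 1973), including for SGD (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), though those tails become lighter as the stepsize decreases and ours do not. It can also attract a process to points where the noise vanishes (Baxendale and Stroock, 1988; Chen et al., 2023). Chemnitz and Engel (2024) use a Lyapunov exponent to decide the stability of SGD *across* a manifold of minima. Our exponent describes motion *along* the manifold, and is created by the control variate itself.

## 2 Stochastic gradient MCMC with control variates

### 2.1 The SGLD-CV algorithm

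The posterior $\pi$ on $\mathbb R^d$ has density proportional to $e^{-f}$, where $f=\sum_{i=0}^Nf_i$. Here $f_0$ is the negative log prior and $f_i$ is the negative log likelihood of observation $i$. With stepsize $h$, SGLD-CV iterates
$$
\theta_{k+1}=\theta_k-\tfrac h2\nabla\tilde f(\theta_k)+\sqrt h\,\zeta_k,\qquad \zeta_k\sim N(0,I),
$$
$$
\nabla\tilde f(\theta)=\nabla f_0(\theta)+\sum_{i=1}^N\nabla f_i(\hat\theta)+\frac Nn\sum_{i\in S_k}\big[\nabla f_i(\theta)-\nabla f_i(\hat\theta)\big].
$$
The minibatch $S_k$ consists of $n$ independent uniform draws from $\{1,\dots,N\}$. We write
$$
\gamma=Nh/2,\qquad \epsilon=\gamma/n,\qquad \delta=\gamma^2/n,\qquad \rho=N\gamma/n .
$$
Identifiable parameters relax in about $1/\gamma$ iterations, so $n/\gamma$ is the number of gradient evaluations per relaxation time. We call this the *cost*. Limits are taken as $N\to\infty$ along a fixed data sequence, with tunings such that
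$$
\gamma\to0,\qquad \rho\to\infty. \tag{1}
$$
The first condition removes the discretisation error, and the second says that the cost is $o(N)$. Both limits may be arbitrarily slow.

### 2.2 Non-identifiable models

We suppose that the likelihood depends on a parameter $\phi=\Phi(\theta)$ of lower dimension, and is regular in $\phi$.

**Assumption 1.** *Ridge:* there are an open set $\mathcal O\subset\mathbb R^d$ and a $C^3$ map $\Phi:\mathcal O\to\mathbb R^q$, $q<d$, whose Jacobian $J(\theta)$ has rank $q$, such that $f_i=\ell_i\circ\Phi$ on $\mathcal O$ for $i\ge1$. The function $f_0$ is $C^1$ on $\mathcal O$. None of $\mathcal O,\Phi,f_0$ depends on $N$, and $\hat\theta\to\theta^*\in\mathcal O$.

Put $\phi^*=\Phi(\theta^*)$ and $J_*=J(\theta^*)$. The *ridge* is $\mathcal M=\Phi^{-1}(\phi^*)$. Its tangent space at $\theta^*$ is $T=\ker J_*$, with orthogonal projection $P$. The $q\times d$ matrix $B(z)$ is the derivative of $J$ at $\theta^*$ in direction $z$. Throughout, $\mathcal K$ denotes a compact subset of $\mathcal O$ with $\theta^*$ in its interior.

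**Assumption 2.** *Regularity:* on a fixed ball about $\phi^*$, each $\ell_i$ is $C^2$ and $\|\nabla\ell_i\|+\|\nabla^2\ell_i\|\le L_i$, where $L_i\ge1$ and $N^{-1}\sum_iL_i^4=O(1)$. The Hessian of $\bar\ell=N^{-1}\sum_i\ell_i$ converges uniformly on this ball, with limit $H$ at $\phi^*$. The function $\bar\ell$ has a stationary point $\phi_N$ such that
$$
\|\Phi(\hat\theta)-\phi_N\|=O(N^{-1/2}),\qquad \Sigma_N:=\frac1N\sum_{i=1}^N\nabla\ell_i(\phi_N)\nabla\ell_i(\phi_N)^\top\to\Sigma .
$$
Both $H$ and $\Sigma$ are positive definite.

The accuracy required of $\hat\theta$ is of the same order as in Baker et al. (2019). We describe the state by
$$
x=\sqrt N\,(\Phi(\theta)-\phi_N),\qquad z=\sqrt\rho\,(\theta-\hat\theta),
$$
with $x=\infty$ outside $\mathcal O$. The Bernstein–von Mises limit for $x$ is $N(0,H^{-1})$, and this is what a correct sampler should return.

## 3 Control variates on a ridge

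The ratio of the minibatch variance to the injected variance in one iteration is of order $\rho\|\theta-\hat\theta\|^2$. In an identifiable model $\|\theta-\hat\theta\|^2$ is of order $1/N$, so the ratio is of order $\epsilon$ and tuning makes it small. Along a ridge the likelihood supplies no restoring force. This suggests that the chain will wander until the ratio is at least of order one, whatever the tuning. The results of this section make this precise. Their proofs are in the Appendix.

### 3.1 Lifetime of the centering value

Let $\bar W$ be a standard Brownian motion in $\mathbb R^d$, and $W$ an independent Brownian motion in $\mathbb R^q$ with covariance $\Sigma$. Define a diffusion on $T$ by
$$
dZ_t=\sqrt2\,P\,d\bar W_t+PB(Z_t)^\top dW_t . \tag{2}
$$
With $F=J_*J_*^\top H$, define also
$$
\Gamma(z)=H^{-1}+\int_0^\infty e^{-aF}J_*B(z)^\top\Sigma B(z)J_*^\top e^{-aF^\top}da. \tag{3}
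$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1), start SGLD-CV from points with $x_0$ bounded and $z_0\to z$. Then $z\in T$. If $K\gamma\to\infty$ and $K\delta\to t\in[0,\infty)$, then*
$$
(z_K,x_K)\Rightarrow\big(Z_t,\ \Gamma(Z_t)^{1/2}\zeta\big),
$$
*where $Z_0=z$ and $\zeta\sim N(0,I)$ is independent of $Z$.*

A chain started at $\hat\theta$ is therefore correct when $1/\gamma\ll K\ll n/\gamma^2$. At $K$ of order $n/\gamma^2$ its variance is inflated by the integral in (3). A smaller stepsize or a larger minibatch postpones the inflation without reducing it.

### 3.2 Long runs

If $\Phi$ is linear, as in regression with collinear covariates, then $B=0$ and there is no inflation. The next assumption says that moving along the ridge does add noise to the identifiable directions. We verify it for matrix factorization in Section 5.

**Assumption 3.** *Non-degeneracy:* $B(z)J_*^\top\ne0$ for all $z\in T\setminus\{0\}$, and $[J(\theta)-J_*]J(\theta)^\top\neq0$ for all $\theta\in\mathcal M\setminus\{\theta^*\}$.

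Let $M_t:T\to T$ be the solution map of the linear equation $dY_t=PB(Y_t)^\top dW_t$. Its top Lyapunov exponent is
$$
\lambda=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|M_t\| .
$$
This number depends on the model and on $\theta^*$, but not on the tuning.

**Lemma 1.** *If $\lambda\ge0$, the time-one transition kernel of (2) has no invariant distribution. If $\lambda<0$, it has exactly one, the law of a variable $Z_\infty$. In that case $Z_t\Rightarrow Z_\infty$ uniformly over bounded starting points, $\mathbb E\|Z_\infty\|=\infty$, and for some $\alpha\in(0,1)$*
$$
\mathbb E\|M_t\|^\alpha\to0\quad\text{as }t\to\infty. \tag{4}
$$
*Suppose $T$ is spanned by a unit vector $z_1$, and $\varsigma=\|\Sigma^{1/2}B(z_1)z_1\|>0$. Then $\lambda=-\varsigma^2/2$, (4) holds for all $\alpha\in(0,1)$, and $Z_\infty=(\sqrt2/\varsigma)\,\mathcal Cz_1$ with $\mathcal C$ standard Cauchy.*

When $\lambda<0$, let $\nu$ be the law of $\Gamma(Z_\infty)^{1/2}\zeta$. Under Assumption 3, $\operatorname{tr}\Gamma(z)$ is at least a positive multiple of $\|z\|^2$ on $T$. So $\nu$ has no finite mean.

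MCMC output is used through its averages. We therefore study
$$
\mu_K=\frac1K\sum_{k=0}^{K-1}\mathrm{Law}(\theta_k).
$$
The initial distribution is arbitrary, so $\mu_K$ may be any stationary distribution of the algorithm.

**Theorem 2.** *Under Assumptions 1–3 and condition (1), let $K\delta\to\infty$ and fix any $\mathcal K$. Consider the measures $\mu_K(x\in\cdot\,,\ \theta\in\mathcal K)$ on $\mathbb R^q$.*

*(a) If $\lambda\ge0$, they converge vaguely to zero.*

*(b) If $\lambda<0$, each of their vague limit points is $\kappa\nu$ for some $\kappa\in[0,1]$.*

The theorem places no upper limit on $K$. Mass that is lost either leaves $\mathcal K$ or lies a diverging number of posterior standard deviations from $\phi_N$. When $\lambda<0$, no mass is lost over a long range of run lengths.

**Theorem 3.** *Under Assumptions 1 and 2 and condition (1), suppose that $\lambda<0$ and that $\alpha\in(0,1)$ satisfies (4). If $\theta_0=\hat\theta$, $K\delta\to\infty$ and $K\delta=o(\rho^{\alpha/2})$, then $z_K\Rightarrow Z_\infty$ and $x_K\Rightarrow\nu$.*

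In this case the chain is held at a distance of order $\rho^{-1/2}$ from $\hat\theta$, although the posterior is spread along the ridge. The error in $x$ is also invisible to a common diagnostic, since halving the stepsize gives the same limit $\nu$.

### 3.3 Computational cost of SGLD-CV

Call the posterior *regular* if $x\Rightarrow N(0,H^{-1})$ under $\pi$ and $\sup_{\mathcal K}\liminf_N\pi(\mathcal K)=1$. Define
$$
\Delta=1\ \text{ if }\lambda\ge0,\qquad \Delta=\|\nu-N(0,H^{-1})\|_{\rm TV}\ \text{ if }\lambda<0 .
$$

**Corollary 1.** *Suppose Assumptions 1–3 hold and the posterior is regular. Then $\Delta>0$. For every $\Delta'<\Delta$ there is $\gamma_0>0$, independent of $N$, such that $\|\mu_K-\pi\|_{\rm TV}\ge\Delta'$ for every initial distribution whenever*
$$
\gamma\le\gamma_0,\qquad n/\gamma\le\gamma_0N,\qquad K\ge n/(\gamma_0\gamma^2).
$$

So a long run with a small stepsize can be accurate only if its cost is at least of order $N$. This is the scale at which plain SGLD becomes accurate in regular models (Negrea et al., 2022).

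## 4 Recovering a constant cost

One could recompute the full gradient every $K$ iterations, as in the SVRG algorithm of Dubey et al. (2016). Keeping each epoch within the lifetime $n/\gamma^2$ then costs $(n+N/K)/\gamma\ge2\sqrt N$ evaluations per relaxation time. It is cheaper to return the chain to $\hat\theta$, which requires no new setup.

**Corollary 2.** *Under Assumptions 1 and 2, fix an accuracy in Prokhorov distance. There are $\gamma$ and $K$, independent of $N$, such that SGLD-CV with $n=1$ and $\theta_0=\hat\theta$ gives a law for $x_K$ within that accuracy of $N(0,H^{-1})$, for all large $N$.*

Independent short runs thus give independent draws of the identifiable parameters at constant cost. If a single chain is preferred, we can centre the score in $\phi$ and apply the Jacobian at the current state. With $\hat\phi=\Phi(\hat\theta)$, this gives the unbiased estimate
$$
\nabla\check f(\theta)=\nabla f_0(\theta)+J(\theta)^\top\Big\{\sum_{i=1}^N\nabla\ell_i(\hat\phi)+\frac Nn\sum_{i\in S_k}\big[\nabla\ell_i(\Phi(\theta))-\nabla\ell_i(\hat\phi)\big]\Big\}. \tag{5}
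$$
For a sufficiently small fixed $a_0>0$, let $\tau$ be the first exit time of the chain from the tube
$$
\mathcal U=\{\theta\in\mathcal K:\|\Phi(\theta)-\phi^*\|\le a_0\}.
$$

**Theorem 4.** *Under Assumptions 1 and 2 and condition (1), run SGLD from $\hat\theta$ with the estimate (5). If $K\gamma\to\infty$, then for every continuous $g:\mathbb R^q\to[0,1]$,*
$$
\big|\mathbb E[g(x_K);\tau>K]-\mathbb E\,g(H^{-1/2}\zeta)\big|\le\mathbb P(\tau\le K)+o(1).
$$
*Moreover $\mathbb P(\tau\le K)=O(K\gamma/N)$.*

This chain is correct for as long as it stays in the tube, however far along the ridge it moves. In particular it is correct for $1/\gamma\ll K\ll N/\gamma$, which extends the lifetime by a factor of $\rho$.

## 5 Examples

### 5.1 Probabilistic matrix factorization

Let $X^*$ be a fixed $p_1\times p_2$ matrix of rank $r$, where $1\le r<\min(p_1,p_2)$. Each observation is a uniformly chosen entry of $X^*$ plus independent $N(0,\sigma^2)$ noise. We fit $X=UV^\top$, where $U$ and $V$ have $r$ columns and independent standard normal priors on their entries. Put $\omega=1/(\sigma^2p_1p_2)$.

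Let $\mathcal S$ be the tangent space at $X^*$ to the matrices of rank $r$, with the Frobenius inner product. We take $\Phi(U,V)$ to be the orthogonal projection of $UV^\top$ onto $\mathcal S$. The centering values may be any sequence that converges to a factorization $\theta^*$ of $X^*$ and has the accuracy in Assumption 2. A factorization is *balanced* if $U^\top U=V^\top V$. Every posterior mode is balanced, because $U^\top\nabla_Uf-(\nabla_Vf)^\top V=U^\top U-V^\top V$.

**Theorem 5.** *For almost every data sequence, Assumptions 1–3 hold with $H=\Sigma=\omega I$ and the posterior is regular. Hence Corollary 1 applies at every rank. Furthermore:*

*(a) If $r=1$ and $\theta^*$ is balanced, then $\lambda=-\omega/2$. Writing $\Pi$ for the projection onto the orthogonal complement of $X^*$ in $\mathcal S$, the law $\nu$ is given by*
$$
x\mid\mathcal C\ \sim\ N\Big(0,\ \omega^{-1}\big[I+\tfrac12\mathcal C^2\,\Pi\big]\Big),\qquad \mathcal C\text{ standard Cauchy}.
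$$

*(b) If $r\ge4$, then $\lambda\ge0$ for every $X^*$ and every $\theta^*$, so $\Delta=1$.*

At rank one, the singular value is sampled correctly and the singular vectors are not. The factor $1+\mathcal C^2/2$ does not depend on the size of the matrix, the signal strength or the noise level. From rank four upwards, a vanishing fraction of a long run lies where the posterior has its mass.

### 5.2 Symmetric factorization

Now let $X^*$ be positive semidefinite of rank $r$, with $2\le r<p_1=p_2$, and fit $X=UU^\top$. We define $\mathcal S$ and $\Phi$ as before, within the symmetric matrices. In this model the threshold of four is sharp.

**Proposition 1.** *For almost every data sequence, Assumptions 1–3 hold and the posterior is regular. If $r\ge4$ then $\lambda\ge0$. If $r\in\{2,3\}$ and the nonzero eigenvalues of $X^*$ are equal, then $\lambda=\omega(r-4)/2<0$.*

## 6 Discussion

We have described the large-data behaviour of SGLD-CV when the likelihood has a ridge. A fixed centering value works for fewer than about $n/\gamma^2$ iterations. After that, under Assumption 3, the algorithm makes an error that no tuning with a small stepsize and sublinear cost can remove. For such models, many short runs are more accurate than one long run.

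The results are asymptotic, and we have not tested them numerically. The dimension is fixed as $N$ grows, so they do not cover sparse rating matrices such as those in the experiments of Baker et al. (2019). We have not found the sign of $\lambda$ at ranks two and three in Section 5.1, although Corollary 1 holds with either sign. Nor have we found $\kappa$ for runs longer than those of Theorem 3. We expect it to depend on the global shape of the ridge.

## A Scaling limit proofs

Throughout Appendices A and B, $N$ is large. Positive constants $c,C$ may depend on $\mathcal K$ and on a fixed time horizon, but not on $N$ or the starting point.

### A.1 One iteration

Let $J^+=J^\top(JJ^\top)^{-1}$ and $\hat J=J(\hat\theta)$, and define
$$
u=\Phi(\theta)-\phi_N,\qquad y=\theta-\hat\theta-J^+(\theta)u,\qquad s^2=\|\theta-\hat\theta\|^2+1/\rho .
$$
In these definitions we multiply $\Phi$ and $J^+$ by a smooth cutoff, compactly supported in $\mathcal O$ and equal to one near $\mathcal K$. Then $u$ and $y$ have uniformly bounded first and second derivatives on $\mathbb R^d$. Since $N^{-1/2}\le\sqrt\epsilon\,s$, we have $\|u\|\le Cs$ and $s^2\asymp1/\rho+\|y\|^2+\|u\|^2$.

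By Assumption 2, $\nabla\bar\ell(\phi_N+u)=(H+o(1))u$ as $u\to0$ and $N\to\infty$. So we can choose $a_0$ such that on $\mathcal U$
$$
\|\nabla\bar\ell\|\le C\|u\|,\qquad u^\top HJJ^\top\nabla\bar\ell\ge c\|u\|^2. \tag{6}
$$

Put $D_i=\nabla f_i(\theta)-\nabla f_i(\hat\theta)$, with average $\bar D$. One iteration from $\theta\in\mathcal U$ is
$$
\theta'=\theta-\gamma J^\top\nabla\bar\ell-\frac\delta\rho\nabla f_0+\sqrt\delta\,\eta,\qquad 
\eta=\sqrt{2/\rho}\,\zeta-\frac1{\sqrt n}\sum_{i\in S}(D_i-\bar D). \tag{7}
$$
We have
$$
D_i=(J-\hat J)^\top\nabla\ell_i(\phi_N)+O\big(L_i(\|u\|+N^{-1/2})\big),
$$
and in particular $\|D_i\|\le CL_is$. The minibatch terms in (7) are independent and centred. Hence $\mathbb E\eta=0$ and
$$
\mathbb E\|\eta\|^4\le Cs^4,\qquad 
\operatorname{Cov}\eta=\frac2\rho I+(J-\hat J)^\top\Sigma_N(J-\hat J)+O\big(s\|u\|+\sqrt\epsilon\,s^2\big). \tag{8}
$$

The Jacobian of $y$ is $\partial y=I-J^+J+O(\|u\|)$, and $(I-J^+J)J^\top=0$. So the likelihood drift moves $y$ by only $O(\gamma\|u\|^2)$. Taylor's theorem, (8) and $\delta/\rho\le\delta s^2$ now give
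$$
\begin{aligned}
u'&=u-\gamma JJ^\top\nabla\bar\ell+\sqrt\delta\,J\eta+R, &\quad \|R\|_{L^2}&\le C(\gamma^2\|u\|^2+\delta s^2),\\
y'&=y+\sqrt\delta\,(\partial y)\eta+R', & \|R'\|_{L^2}&\le C(\gamma\|u\|^2+\delta s^2).
\end{aligned}\tag{9}
$$

### A.2 Lemmas

**Lemma 2.** *Fix $t$. For $\theta_0\in\mathcal U$, $K\delta\le t$ and $b>0$,*
$$
\mathbb Es_{K\wedge\tau}^2+\gamma\,\mathbb E\!\sum_{k<K\wedge\tau}\!\|u_k\|^2+b^2\,\mathbb P\Big(\max_{k\le K\wedge\tau}s_k\ge b\Big)+\mathbb P(\tau\le K)\le Cs_0^2, \tag{10}
$$
$$
\mathbb E[\|u_K\|^2;\tau\ge K]\le C\big(e^{-c\gamma K}\|u_0\|^2+\epsilon s_0^2\big). \tag{11}
$$

*Proof.* Let $Q=u^\top Hu$. The quantities $u,y,s$ are bounded on $\mathcal U$, so (6), (8) and (9) give
$$
\mathbb EQ'\le(1-c\gamma)Q+C\delta s^2,\qquad \mathbb E\|y'\|^2\le\|y\|^2+C\gamma\|u\|^2+C\delta s^2. \tag{12}
$$
Take $\mathcal V=1/\rho+\|y\|^2+C_0Q$ with $C_0$ large. Then $\mathcal V\asymp s^2$, and on $\mathcal U$
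$$
\mathbb E\mathcal V'\le(1+C\delta)\mathcal V-\gamma\|u\|^2 .
$$
Iterating and summing this inequality bounds the first two terms in (10). The maximal inequality for the supermartingale $(1+C\delta)^{-k}\mathcal V_{k\wedge\tau}$ bounds the third. The fourth follows because $\mathcal U$ contains a ball of fixed radius about $\hat\theta$. Iterating the first inequality in (12), with $\delta/\gamma=\epsilon$, gives (11). ∎

We use the following diffusion approximation, which is Theorem 7.4.1 of Ethier and Kurtz (1986) after localisation. Let $X_{k+1}=X_k+m_k+r_k$ be adapted, where the $m_k$ are martingale differences and $X_0$ converges. Let $\iota\to0$. Take an SDE with Lipschitz coefficients, drift $\mathsf b$ and covariance $\mathsf a$. Suppose that for every $t$, in probability,
$$
\sum_{k<t/\iota}\Big\{\mathbb E_k\|m_k\|^4+\|r_k-\iota\,\mathsf b(X_k)\|+\|\operatorname{Cov}_km_k-\iota\,\mathsf a(X_k)\|\Big\}\to0, \tag{13}
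$$
where $\mathbb E_k$ and $\operatorname{Cov}_k$ condition on the first $k$ steps. Then $X_{\lfloor t/\iota\rfloor}$ converges weakly, as a process, to the solution of the SDE.

**Lemma 3** (motion along the ridge). *Suppose $s_0\to0$, $P(\theta_0-\hat\theta)/s_0\to z$ and $1/(\rho s_0^2)\to\beta$. Then $y_{\lfloor t/\delta\rfloor}/s_0$ converges weakly to the solution of*
$$
dY=\sqrt{2\beta}\,P\,d\bar W+PB(Y)^\top dW,\qquad Y_0=z .
$$

*Proof.* Since $u_0=J_*(\theta_0-\hat\theta)+o(s_0)$, we have $y_0/s_0\to z$. By (10), over $t/\delta$ steps the chain stays in $\mathcal U$ with probability tending to one, and $\max_ks_k=O_P(s_0)$.

We check (13) with $\iota=\delta$, $m_k=\sqrt\delta(\partial y)\eta_k/s_0$ and $r_k=R_k'/s_0$. The fourth moments sum to $O_P(\delta)$. By (9) and (10), $\sum_k\|r_k\|=O_P(s_0)$. Uniformly along the path, $\partial y=P+o_P(1)$ and $J-\hat J=B(y)+O(\|u\|)+o_P(s_0)$. So (8) gives
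$$
\delta^{-1}\operatorname{Cov}_km_k=P\big[2\beta I+B(y_k/s_0)^\top\Sigma B(y_k/s_0)\big]P+o_P(1)+O_P(1)\|u_k\|/s_0 .
$$
Finally, (10) gives $\delta\sum_k\|u_k\|\le C(\delta\sum_k\|u_k\|^2)^{1/2}=O_P(\sqrt\epsilon\,s_0)$. ∎

**Lemma 4** (motion across the ridge). *Put $w_k=u_k/(\sqrt\epsilon\,s_0)$. Suppose that $\theta_0\to\theta_\infty\in\mathcal M$, that $w_0$ converges, and that*
$$
s_0^{-2}J(\theta_0)\operatorname{Cov}(\eta_0)J(\theta_0)^\top\to\Lambda .
$$
*Then $\max_{k\le t/\gamma}\|\theta_k-\theta_0\|=o_P(s_0)$ for each $t$, and $w_{\lfloor t/\gamma\rfloor}$ converges weakly to the Ornstein–Uhlenbeck process with drift $-J(\theta_\infty)J(\theta_\infty)^\top Hw$ and noise covariance $\Lambda$.*

*Proof.* Choose $\mathcal K$ to contain $\theta_\infty$ in its interior. For $k\le t/\gamma$, Lemma 2 gives
$$
\mathbb E[\|w_k\|^2+s_k^2/s_0^2;\ \tau\ge k]\le C. \tag{14}
$$
Sum (7) up to $\tau$, and apply Doob's inequality to the martingale part. The three terms contribute $O_P(\sqrt\epsilon s_0)$, $O(\epsilon s_0^2)$ and $O_P(\sqrt\epsilon s_0)$ to the maximal displacement. Hence the chain stays in $\mathcal U$ with probability tending to one, and the first claim holds. It also follows that $s_k/s_0\to1$ and $u_k/s_0\to0$, uniformly in probability.

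We check (13) with $\iota=\gamma$ and $m_k=\sqrt\gamma J\eta_k/s_0$. By (8), the fourth moments sum to $O_P(\gamma)$, and $\gamma^{-1}\operatorname{Cov}_km_k\to\Lambda$ uniformly in probability. The main drift term in (9) becomes
$$
-\gamma\big[J(\theta_\infty)J(\theta_\infty)^\top H+o_P(1)\big]w_k ,
$$
and $\gamma\sum_k\|w_k\|=O_P(1)$ by (14). The remainders satisfy $\sum_k\|R_k\|/(\sqrt\epsilon s_0)=O_P(\sqrt\epsilon s_0)$. ∎

### A.3 Proof of Theorem 1

We have $\sqrt\epsilon\,x_0=\sqrt\rho\,u_0=J_*z_0+o(1)$, so $z\in T$. Also $\rho s_0^2\to1+\|z\|^2$. Rescaling Lemma 3 shows that $\sqrt\rho\,y_{\lfloor\cdot/\delta\rfloor}\Rightarrow Z$. By Lemma 2, $\mathbb P(\tau\le K)\to0$ and $\mathbb E[\|x_k\|^2;\tau>k]\le C$ for all $k\le K$.

Fix $a>0$ and put $K'=K-\lfloor a/\gamma\rfloor$. Then $K'\delta\to t$. On $\mathcal U$ we have $z_k-\sqrt\rho\,y_k=O(\sqrt\epsilon\|x_k\|)$, so $z_{K'}\Rightarrow Z_t$.

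Apply Lemma 4 from any sequence of states whose coordinates converge to a point $(z',x')$. It shows that $z$ stays at $z'$ in the limit. By (8), $x$ converges to an Ornstein–Uhlenbeck process with drift $-Fx$ and noise covariance $J_*[2I+B(z')^\top\Sigma B(z')]J_*^\top$. At time $a$ this process has law $N(e^{-aF}x',\Gamma_a(z'))$, say. The eigenvalues of $F$ are positive, and $FH^{-1}+H^{-1}F^\top=2J_*J_*^\top$. Therefore $\Gamma_a\to\Gamma$ as $a\to\infty$.

Since this holds along every convergent sequence, it holds uniformly over states with bounded $(z,x)$. For bounded Lipschitz $g$, the Markov property at time $K'$ then gives
$$
\limsup_N\big|\mathbb Eg(z_K,x_K)-\mathbb Eg(Z_t,\Gamma_a(Z_t)^{1/2}\zeta)\big|\le C\|e^{-aF}\|,
$$
with $C$ independent of $a$. Let $a\to\infty$. ∎

### A.4 Proof of Corollary 2

Take $K=\lceil\gamma^{-3/2}\rceil$. If the claim failed for every $\gamma$, there would be failures along a sequence with $\gamma\to0$ and $N\gamma\to\infty$. Along it, $K\gamma\to\infty$ and $K\delta\to0$. This contradicts Theorem 1 with $t=0$ and $z=0$. ∎

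### A.5 Proof of Theorem 4

The iteration has the form (7), but now
$$
\|D_i\|\le CL_i\|\Phi(\theta)-\hat\phi\|\le CL_i(\|u\|+N^{-1/2}).
$$
So (8), (9) and (12) hold with $s^2$ redefined as $\|u\|^2+1/\rho$, and with the term in $J-\hat J$ deleted. As $\delta=o(\gamma)$, (12) gives $\mathbb EQ'\le(1-c\gamma)Q+C\gamma/N$. Hence
$$
\mathbb E[N\|u_k\|^2;\tau\ge k]\le C(1+\|x_0\|^2)\qquad\text{for all }k.
$$

For starting points with bounded $x_0$ this implies (14), so the proof of Lemma 4 applies. Near any $\theta_\infty\in\mathcal M\cap\mathcal K$, the limit of $x$ has drift $-JJ^\top Hx$ and noise covariance $2JJ^\top$, where $J=J(\theta_\infty)$. All these processes converge to $N(0,H^{-1})$, uniformly over $\theta_\infty$ and bounded starting points.

With $K'=K-\lfloor a/\gamma\rfloor$, the Markov property shows that
$$
\mathbb E[g(x_K);\tau>K']-\mathbb P(\tau>K')\,\mathbb Eg(H^{-1/2}\zeta)
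$$
vanishes as $N\to\infty$ and then $a\to\infty$. Since $0\le g\le1$, the first claim follows.

For the second, put $\mathcal V=\|y\|^2+C_0Q$ with $C_0$ large. By (12), $\mathbb E\mathcal V'\le\mathcal V+C\gamma/N$ on $\mathcal U$. Initially $\mathcal V=O(1/N)$, while $\mathcal V\ge c$ outside $\mathcal U$. Optional stopping completes the proof. ∎

## B Long run proofs

### B.1 Proof of Lemma 1

At integer times, $Z_{j+1}=A_jZ_j+b_j$. The pairs $(A_j,b_j)$ are i.i.d. with finite moments, and $A_j$ has the law of $M_1$. Given $W$, the vector $b_j$ is a nondegenerate Gaussian on $T$. So no proper affine subspace is almost surely invariant.

Theorem 2.5 of Bougerol and Picard (1992) applies to i.i.d. affine recursions with this irreducibility property and finite $\log^+$ moments. It states that a nonanticipative stationary solution exists if and only if the top Lyapunov exponent is strictly negative. This settles existence.

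Let $\lambda<0$, and choose $t$ with $\mathbb E\log\|M_t\|<0$. As $\alpha\downarrow0$, we have $(\mathbb E\|M_t\|^\alpha-1)/\alpha\to\mathbb E\log\|M_t\|$. So $\mathbb E\|M_t\|^\alpha<1$ for small $\alpha$, and submultiplicativity gives (4). Two solutions of (2) with the same noise differ by $M_t(z-z')$, which gives uniqueness. The unique law is invariant at all times because the transition kernels commute, and the same coupling gives the stated convergence.

Given $Z_0$, the variable $Z_1$ is nondegenerate with mean $Z_0$. If $\mathbb E\|Z_\infty\|$ were finite, strict Jensen's inequality for $(1+\|z\|^2)^{1/2}$ would contradict stationarity.

In one dimension, $\log M_t\sim N(-\varsigma^2t/2,\varsigma^2t)$. This gives $\lambda$, and $\mathbb EM_t^\alpha=e^{\alpha(\alpha-1)\varsigma^2t/2}$. The diffusion (2) has no drift and variance rate $2+\varsigma^2z^2$. Its invariant density is therefore proportional to $1/(2+\varsigma^2z^2)$. ∎

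### B.2 Proof of Theorem 2

Pass to a subsequence along which the law of $(z,x)$ under $\mu_K$ converges vaguely to a finite measure $m$. As in A.3, $m$ is supported on $T\times\mathbb R^q$.

*Step 1: identifying $m$.* Let $\mathcal Q$ be the Markov kernel that sends $(z,x)$ to the law of $(Z_1,\Gamma(Z_1)^{1/2}\zeta)$ with $Z_0=Pz$. Let $\mathcal P$ be the kernel of SGLD-CV, and put $j=\lfloor1/\delta\rfloor$. Take continuous, compactly supported functions $g\ge0$ and $0\le\chi\le1$ of $(z,x)$. Since $j/K\to0$,
$$
\mu_K(g)=\mu_K(\mathcal P^jg)+o(1)\ge\mu_K(\chi\,\mathcal P^jg)+o(1).
$$
By Theorem 1, $\mathcal P^jg-\mathcal Qg\to0$ uniformly over states in the support of $\chi$. The function $\mathcal Qg$ is continuous, so $m(g)\ge m(\chi\mathcal Qg)$. Letting $\chi\uparrow1$ gives $m\ge m\mathcal Q$. These two measures have the same finite mass, so $m=m\mathcal Q$.

The $z$-marginal of $m$ is thus invariant for the time-one kernel of (2). By Lemma 1, $m=0$ if $\lambda\ge0$. If $\lambda<0$, then $m$ is $\kappa$ times the law of $(Z_\infty,\Gamma(Z_\infty)^{1/2}\zeta)$, for some $\kappa\in[0,1]$.

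*Step 2: states with large $z$.* It remains to show that these states contribute nothing to bounded sets of $x$. It suffices to prove that $\mu_K(\mathcal A)\to0$, where
$$
\mathcal A=\{\theta\in\mathcal K:\|x\|\le a,\ \|z\|\ge b_N\},
$$
for any fixed $a$ and any $b_N\to\infty$.

Take any sequence of starting points $\theta_0\in\mathcal A$. Along a subsequence, $\theta_0\to\theta_\infty\in\mathcal M$, and $(\theta_0-\hat\theta)/s_0$ tends to a unit vector $v$. Since $\rho s_0^2\ge b_N^2$, we have $w_0=x_0/(\sqrt\rho s_0)\to0$. By (8), Lemma 4 applies with $\Lambda=D^\top\Sigma D$, where
$$
D=\frac{[J(\theta_\infty)-J_*]J(\theta_\infty)^\top}{\|\theta_\infty-\theta^*\|}\ \text{ if }\theta_\infty\ne\theta^*,\qquad D=B(v)J_*^\top\ \text{ if }\theta_\infty=\theta^*.
$$
In the second case $v\in T$, because $u_0/s_0\to0$. So $\Lambda\neq0$ in both cases, by Assumption 3.

The limit of $w$ therefore has no atom at zero at any time $t>0$. The event $\|x_k\|\le a$ requires $\|w_k\|\le a/b_N$, unless the chain has left the tube used in Lemma 4. Hence $\mathbb P(\|x_{\lfloor t/\gamma\rfloor}\|\le a)\to0$. With $j=\lceil1/\gamma\rceil$, dominated convergence gives
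$$
e_N:=\sup_{\theta_0\in\mathcal A}\frac1j\sum_{k<j}\mathbb P_{\theta_0}(\theta_k\in\mathcal A)\to0 .
$$
Split the run into blocks of length $j$, and apply the strong Markov property at the first visit to $\mathcal A$ in each block. The expected number of visits in a block is at most $je_N$. Thus $\mu_K(\mathcal A)\le(1+j/K)e_N\to0$. ∎

### B.3 Proof of Theorem 3

Choose $t_0$ with $\mathbb E\|M_{t_0}\|^\alpha\le1/4$, and put $j=\lfloor t_0/\delta\rfloor$. We claim there is $b\ge1$ such that, for $N\ge b$ and all starting points with $s_0\le1/b$,
$$
\mathbb E[s_j^\alpha;\tau>j]\le\tfrac12s_0^\alpha+b\rho^{-\alpha/2}. \tag{15}
$$
Otherwise, take violations with $b\to\infty$. The left side is at most $Cs_0^\alpha$ by (10), so $\rho s_0^2\to\infty$. Along a subsequence, Lemma 3 applies with $\beta=0$ and $\|z\|\le1$. By (11), $u_j/s_0\to0$ in probability. Hence $s_j/s_0\Rightarrow\|M_{t_0}z\|$. The second moment bound in (10) gives uniform integrability. So the left side of (15), divided by $s_0^\alpha$, has limit at most $1/4$, a contradiction.

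Now start at $\hat\theta$. Let $G_i$ be the event that $\tau>ij$ and $s_{lj}\le1/b$ for all $l\le i$. Iterating (15) gives $\mathbb E[s_{ij}^\alpha;G_i]\le2b\rho^{-\alpha/2}$. By (10),
$$
\mathbb P(G_i\setminus G_{i+1})\le C\,\mathbb E[s_{ij}^2;G_i]\le C\rho^{-\alpha/2}.
$$
So for $i\le K/j$ we have $\mathbb P(G_i^c)\le CK\delta\rho^{-\alpha/2}\to0$, and the variables $\sqrt\rho\,s_{ij}$ are asymptotically tight, uniformly in $i$.

For $j\le k\le K$, apply Lemma 2 from the time $ij$ for which $j\le k-ij<2j$. Since $e^{-c\gamma j}\le C\epsilon$, the pairs $(z_k,x_k)$ are asymptotically tight, uniformly in $k$. Finally, apply Theorem 1 to the last $\lfloor t/\delta\rfloor$ iterations, and let $t\to\infty$ using Lemma 1. ∎

### B.4 Proof of Corollary 1

Since $\nu$ has no finite mean, $\Delta>0$. If the claim failed, there would be a sequence satisfying (1) and $K\delta\to\infty$ along which $\|\mu_K-\pi\|_{\rm TV}<\Delta'$. Test the two measures against $g(x)\mathbf 1_{\mathcal K}(\theta)$, where $0\le g\le1$ is continuous with compact support. By Theorem 2 and regularity, on enlarging $\mathcal K$,
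$$
\liminf\|\mu_K-\pi\|_{\rm TV}\ge\mathbb Eg(H^{-1/2}\zeta)-\nu(g),
$$
where the last term is omitted if $\lambda\ge0$. The supremum of the right side over $g$ is $\Delta$, a contradiction. ∎

## C Matrix factorization proofs

In this appendix $\|\cdot\|$ is the Frobenius norm.

### C.1 Proof of Theorem 5

*Assumptions 1 and 2.* Near $X^*$, projection onto $\mathcal S$ is a smooth chart for the matrices of rank $r$. Let $\mathcal O$ consist of the pairs whose product lies in a small domain of this chart. Both factors then have full rank, so $\Phi$ is a submersion. By the strong law, $\bar\ell$ converges in $C^2$ to $\frac\omega2\|X-X^*\|^2$ plus a constant. This gives a local minimiser $\phi_N\to\phi^*$, and $H=\omega I$. The strong law also gives $\Sigma=\omega I$ and the bound on the $L_i$.

*Regularity of the posterior.* The function $N^{-1}\sum_{i\ge1}f_i$ is a quadratic in $X$ whose coefficients converge to those of the limit above. The prior is proper with full support, so the posterior of $X$ concentrates at $X^*$. Write points of $\mathcal O$ as $(U_\phi A,V_\phi A^{-\top})$, where $(U_\phi,V_\phi)$ is a smooth choice of factors and $A$ is invertible. The prior density of $(\phi,A)$ is positive and continuous. It is bounded by $C\exp\{-c(\|A\|^2+\|A^{-1}\|^2)\}$, because the Jacobian grows polynomially in $A$ and $A^{-1}$. Laplace's method then shows that $(x,A)$ converges to the product of $N(0,H^{-1})$ and the conditional prior of $A$ given $\phi^*$.

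*Assumption 3.* For $W\in\mathcal S$ and $z=(\dot U,\dot V)$,
$$
J(\theta)^\top W=(WV,W^\top U),\qquad B(z)^\top W=(W\dot V,W^\top\dot U).
$$
Thus $J(\theta)-J_*=B(\theta-\theta^*)$, and for $\theta\in\mathcal M$,
$$
J(\theta)B(z)^\top W=W\dot VV^\top+U\dot U^\top W. \tag{16}
$$
If $z\in T$ or $z=\theta-\theta^*$, the columns of $\dot U$ and $\dot V$ lie in the column spaces of $U$ and $V$ respectively. Suppose $\dot V\ne0$. Take $W=g_1g_2^\top\in\mathcal S$, where $g_1\ne0$ is orthogonal to the columns of $U$ and $g_2$ is a nonzero column of $\dot V$. Then (16) equals $g_1(g_2^\top\dot V)V^\top\neq0$. The case $\dot U\neq0$ is symmetric.

*Part (a).* Write $\theta^*=\sqrt v\,(e_1,e_2)$ with unit vectors $e_1,e_2$, and take $z_1=(e_1,-e_2)/\sqrt2$. Then $\langle z_1,B(z_1)^\top W\rangle=-e_1^\top We_2$, so $\varsigma^2=\omega$. Moreover
$$
J_*B(z_1)^\top W=\sqrt{v/2}\,(e_1e_1^\top W-We_2e_2^\top),\qquad J_*J_*^\top W=v\,(e_1e_1^\top W+We_2e_2^\top).
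$$
The space $\mathcal S$ is the orthogonal sum of $\mathbb Re_1e_2^\top$, $e_1\otimes e_2^\perp$ and $e_1^\perp\otimes e_2$. On these three spaces the first map acts as $\sqrt{v/2}\,(0,1,-1)$ and the second as $v(2,1,1)$. By (3),
$$
\Gamma(az_1)=\omega^{-1}I+a^2\,\frac{\omega v/2}{2\omega v}\,\Pi=\omega^{-1}I+\frac{a^2}4\Pi .
$$
Substitute $a=\sqrt{2/\omega}\,\mathcal C$ from Lemma 1.

*Part (b).* We construct a norm on $T$ whose logarithm has nonnegative drift. Write $\theta^*=(U,V)$, $G_1=U^\top U$ and $G_2=V^\top V$. Define
$$
\mathcal Y(\dot U,\dot V)=G_1^{-1/2}(U^\top\dot U-\dot V^\top V)G_2^{-1/2}.
$$
This map vanishes on $T^\perp=\{(WV,W^\top U):W\in\mathcal S\}$, so $\mathcal YP=\mathcal Y$. On $T=\{(UA,-VA^\top):A\in\mathbb R^{r\times r}\}$ it equals $G_1^{-1/2}(G_1A+AG_2)G_2^{-1/2}$. It is injective there, because $G_1$ and $G_2$ are positive definite.

Fix $z\in T\setminus\{0\}$, write $M_tz=(UA,-VA^\top)$, and put $Y=\mathcal Y(M_tz)$. Since $M_t$ is invertible, $Y\ne0$. Then
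$$
dY=\sqrt\omega\,(d\mathsf G\,A_2^\top+A_1^\top d\mathsf G),\qquad A_1=G_1^{1/2}AG_1^{-1/2},\quad A_2=G_2^{-1/2}AG_2^{1/2}.
$$
Here $\mathsf G=-\omega^{-1/2}G_1^{-1/2}U^\top WVG_2^{-1/2}$ is an $r\times r$ matrix of independent standard Brownian motions. By Itô's formula, $\log\|Y\|$ has drift
$$
\omega\left[\frac{r(\|A_1\|^2+\|A_2\|^2)+2(\operatorname{tr}A)^2}{2\|Y\|^2}-\frac{\|A_1Y+YA_2\|^2}{\|Y\|^4}\right]
\ \ge\ \frac{\omega(r-4)}2\cdot\frac{\|A_1\|^2+\|A_2\|^2}{\|Y\|^2}.
$$
The inequality uses $\|A_1Y+YA_2\|^2\le2\|Y\|^2(\|A_1\|^2+\|A_2\|^2)$. The martingale part has a bounded integrand. So for $r\ge4$, $\mathbb E\log\|Y_t\|$ is nondecreasing, and $\lambda\ge0$. ∎

### C.2 Proof of Proposition 1

Now $J(U)^\top W=2WU$ and $B(\dot U)^\top W=2W\dot U$, for symmetric $W\in\mathcal S$. Assumptions 1 and 2 and regularity follow as in C.1, with $H=\Sigma=\omega I$ and coordinates $U=U_\phi A$, where $A$ is orthogonal. For Assumption 3, take $W=g_1g_2^\top+g_2g_1^\top$, with $g_1$ as before and $g_2$ a nonzero column of $\dot U$. Then $J(U)B(\dot U)^\top W$ is $2g_1(g_2^\top\dot U)U^\top$ plus its transpose, which is nonzero.

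Here $T=\{UA:A^\top=-A\}$. Use the map $\mathcal Y(\dot U)=G_1^{-1/2}(U^\top\dot U-\dot U^\top U)G_1^{-1/2}$, which again vanishes on $T^\perp$ and is injective on $T$. With $A_1$ as in C.1,
$$
Y=A_1-A_1^\top,\qquad dY=2\sqrt\omega\,(d\mathsf G\,A_1-A_1^\top d\mathsf G),
$$
where $\mathsf G$ is a standard Brownian motion in the space of symmetric matrices. For any matrix $E$ we have $d\mathsf G\,E\,d\mathsf G=\frac12(E^\top+I\operatorname{tr}E)\,dt$. Since $\operatorname{tr}A_1=0$, the drift of $\log\|Y\|$ is
$$
4\omega\left[\frac{r\|A_1\|^2}{2\|Y\|^2}-\frac{\|YA_1^\top+A_1Y^\top\|^2}{\|Y\|^4}\right]\ \ge\ 2\omega(r-4)\frac{\|A_1\|^2}{\|Y\|^2}.
$$
The inequality holds because an antisymmetric matrix satisfies $\|Y\|_{\rm op}^2\le\|Y\|^2/2$. Thus $\lambda\ge0$ for $r\ge4$.

If the nonzero eigenvalues of $X^*$ are equal, then $G_1$ is a multiple of $I$, and $A_1=Y/2$. If also $r\le3$, then $Y$ has exactly two nonzero singular values, which are equal. So $\|YY^\top\|^2=\|Y\|^4/2$, and the drift is the constant $\omega(r-4)/2$. The martingale part has a bounded integrand, so $t^{-1}\log\|M_tz\|$ converges almost surely to this constant for every $z\neq0$. Hence $\lambda=\omega(r-4)/2$. ∎
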